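# A short proof of the sure screening property of HT-SIS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zambom and Akritas (2018) screen predictors in nonparametric regression with a studentized ANOVA-type statistic (HT-SIS). Their main theorem is an exponential bound on the probability of losing an active predictor. We derive this bound from the ANOVA identity and a one-sided Chernoff estimate that serves both the numerator and the denominator of the statistic. The proof improves the exponents and removes an additive $\varepsilon$. We also show that the printed statement needs its threshold constant to be calibrated to the noise level, and that the calibration used here is necessary up to a factor arbitrarily close to one.

**Keywords and phrases:** ANOVA, Chernoff bound, difference-based variance estimator, nonparametric regression, sure screening.

## 1. Introduction

When predictors far outnumber observations, most of them are usually discarded on the basis of marginal statistics before a model is fitted. Fan and Lv (2008) [5] formulated the guarantee expected of such a step, known as sure screening: all active predictors should survive with probability tending to one. Fan, Feng and Song (2011) [4] obtained it for additive models, and Li, Zhong and Zhu (2012) [10] for screening by distance correlation.

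Zambom and Akritas (2018) [15] proposed HT-SIS, which ranks predictors by the moving-window test statistic studied in [13] and [14]. Their Theorem 2 is its sure screening property, and we know of no other proof of that theorem. Their argument expands the statistic into three quadratic forms, and the first of these into four sums. Each piece is split into a bounded part and a tail, and the pieces call for independent-sum, U-statistic and blocking arguments. The variance estimator is analyzed separately, with the help of estimates on spacings, and the mean of the statistic is imported from [14].

Related statistics appear in sensitivity analysis. Gamboa, Gremaud, Klein and Lagnoux (2022) [6] use bounded differences for products of neighboring responses, and Klein and Rochet (2023) [9] compute the bias and variance at higher lags. Chatterjee, Niu and Bhattacharya (2026) [2] prove an exponential bound for forward selection with an unstudentized nearest-neighbor statistic. These results do not cover HT-SIS, whose variance estimator is quartic in the responses (see Remark 1).

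In this paper we give a short, self-contained proof. Up to boundary terms, the test statistic is a multiple of the sample variance minus an average of *nonnegative* local terms. Its variance estimator is another such average. To retain a predictor, both averages need only be bounded from *above*. For bounded nonnegative terms this requires only their means, and truncation can only lower those means. Thus no variance or truncation bias has to be computed.

The tools themselves are not new. Comparing the sample variance with a difference-based estimator goes back to von Neumann (1941) [12]; see also Dette and Munk (1998) [3]. Lemma 2 adapts the telescoping argument of [9, Lemma 6.1]. The splitting into independent classes in Lemma 3 is due to Hoeffding (1963) [7]; see also Janson (2004) [8]. Truncation at $n^\gamma$ follows [10] and [15].

Section 2 fixes the notation and Section 3 states the main result. Section 4 treats the threshold constant, including a counterexample to the literal statement in [15]. Section 5 contains closing comments, and all proofs are in the Appendix.

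## 2. The model and preliminary results

We observe $n$ i.i.d. copies of $(Y,X_1,\dots,X_d)$, whose distribution and dimension may depend on $n$. Let $I_0$ be the set of active predictors and $d_0=|I_0|$. For each $k$ write
$$Y=m_k(X_k)+\sigma_k(X_k)\epsilon_k,\qquad m_k(x)=E(Y|X_k=x),\quad \sigma_k^2(x)=\operatorname{Var}(Y|X_k=x).$$
The error $\epsilon_k$ need not be independent of $X_k$. The signal strength is
$$\theta_k=\operatorname{Var}(m_k(X_k))=\operatorname{Var}(Y)-E\sigma_k^2(X_k). \tag{1}$$

Fix an odd window size $p\ge3$ and let $n\ge 2p$. For a given $k$, let $X_{(1)}<\dots<X_{(n)}$ be the ordered observations of $X_k$, and let $Y_1,\dots,Y_n$ be the responses in the same order. Put
$$W_i=\Big\{1\le j\le n:|j-i|\le \tfrac{p-1}{2}\Big\},\qquad Y_{i\cdot}=\frac1p\sum_{j\in W_i}Y_j,\qquad Y_{\cdot\cdot}=\frac1n\sum_{i=1}^nY_{i\cdot}.$$
The test statistic and variance estimator of [15] are
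$$T_k=\frac p{n-1}\sum_{i=1}^n(Y_{i\cdot}-Y_{\cdot\cdot})^2-\frac1{n(p-1)}\sum_{i=1}^n\sum_{j\in W_i}(Y_j-Y_{i\cdot})^2, \tag{2}$$
$$\hat v_k=\frac{\kappa}{4(n-3)}\sum_{j=2}^{n-2}(Y_j-Y_{j-1})^2(Y_{j+2}-Y_{j+1})^2,\qquad \kappa=\frac{2p(2p-1)}{3(p-1)}.$$
The quantity estimated by $\hat v_k$ is $v_k=\kappa E\sigma_k^4(X_k)$.

Both statistics can be expressed through local averages. Let $g_1(y_1,\dots,y_p)$ be the sample variance of its arguments, with divisor $p-1$, and let
$$g_2(y_1,\dots,y_4)=\tfrac14(y_2-y_1)^2(y_4-y_3)^2 .$$
With $r_1=p$ and $r_2=4$, define
$$U_\ell=\frac1n\sum_{i=1}^{n-r_\ell+1}g_\ell(Y_i,\dots,Y_{i+r_\ell-1}),\qquad \ell=1,2. \tag{3}$$
Then $\hat v_k=\kappa nU_2/(n-3)$. For $T_k$ we have the following deterministic fact, in which $\bar Y$ is the sample mean and $S^2=n^{-1}\sum_j(Y_j-\bar Y)^2$.

**Lemma 1.** *If $\max_jY_j^2\le M$, then*
$$|T_k/p-(S^2-U_1)|\le CM/n,$$
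*where $C$ depends only on $p$.*

This is the sample version of (1).

## 3. The screening procedure and main results

For a constant $b>0$, HT-SIS retains the set
$$\hat I_b=\Big\{k:\ T_k\ge b\,p\,n^{-\alpha}\sqrt{\hat v_k}\Big\}.$$
We keep the numbering of the conditions in [15], but need them only for $k\in I_0$. The constants $s,K,c>0$ and $0\le\alpha<1/2$ do not depend on $k$ or $n$.

- **C1:** $E\exp\{s\sigma_k^2(X_k)\epsilon_k^2\}\le K$.
- **C2:** $E\exp\{sm_k^2(X_k)\}\le K$.
- **C6:** $m_k$ and $\sigma_k$ are Lipschitz with constant $K$.
- **C7:** $X_k$ has a density that is at least $1/K$ on its supporting interval.
- **C8:** $\theta_k\ge2cn^{-\alpha}$.

Conditions C3–C5 of [15] are not needed. Two conventions implicit in [15] are made explicit here. The constants in C6 and C7 are uniform in $k$, as the union bound there requires. The support in C7 is an interval, as the mean value argument in Lemma 7 of that paper requires.

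From now on $C$ and $c'$ denote positive constants that depend only on $p,s,K$ and may change between occurrences. Let $\mathcal F$ be the $\sigma$-field generated by the observations of $X_k$. The next two lemmas locate the conditional mean of $U_\ell$ and bound its upper tail.

**Lemma 2.** *Under C1, C2, C6 and C7, for $\ell=1,2$, almost surely*
$$\Big|E(U_\ell|\mathcal F)-\frac1n\sum_{j=1}^n\sigma_k^{2\ell}(X_{(j)})\Big|\le \frac Cn .$$

**Lemma 3.** *Under C1, C2, C6 and C7, for $\ell=1,2$, $M\ge1$ and $1/n\le t\le1$,*
$$P\Big(U_\ell>E\sigma_k^{2\ell}(X_k)+Ct,\ \ \max_jY_j^2\le M\Big)\le3\exp(-c'nt^2/M^\ell).$$

The ratio $T_k/\sqrt{\hat v_k}$ estimates $p\theta_k/\sqrt{v_k}$, so the threshold has to lie below that value. We call $b$ *admissible* if, for some fixed $\delta\in(0,1)$,
$$b\,n^{-\alpha}\sqrt{v_k}\le(1-\delta)\theta_k\qquad\text{for all }k\in I_0. \tag{4}$$
Under the conditions above, every sufficiently small $b$ is admissible. So is $b=c$ under the normalization used in the proofs of [15]. Section 4 verifies both facts and shows that (4) cannot be dropped.

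**Theorem 1.** *Assume C1, C2 and C6–C8. Let $b$ be admissible and $0<\gamma\le1/2-\alpha$. There are constants $C_1,c_1,c_2>0$, depending only on $p,s,K,c,b,\delta,\alpha,\gamma$, such that*
$$P(I_0\subseteq\hat I_b)\ge1-C_1d_0\Big[e^{-c_1n^{1-2\alpha-\gamma}}+e^{-c_1n^{1-2\gamma}}+ne^{-c_2n^\gamma}\Big]. \tag{5}$$
*In particular,*
$$P(I_0\subseteq\hat I_b)\ge1-O\Big(d_0\Big[e^{-c_1n^{1-2(\gamma+\alpha)}}+ne^{-c_2n^\gamma}\Big]\Big). \tag{6}$$

Inequality (6) is the conclusion of Theorem 2 of [15], without its additional term $-\varepsilon$. That theorem formally also allows $\gamma\le0$, where the bound is vacuous.

**Remark 1.** A direct use of bounded differences does not give (6). After truncation at $Y_j^2\le n^\gamma$, one observation can move $\hat v_k$ by order $n^{2\gamma-1}$. Even for deviations of constant size, the resulting exponent is $n^{1-4\gamma}$, which is too small when $\gamma>\alpha$. Lemma 3 uses nonnegativity to obtain $n^{1-2\gamma}$.

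## 4. The choice of the threshold constant

In [15] the letter $c$ denotes both the constant in C8 and the threshold constant. Theorem 1 covers each of the following ways to read this.

1. *The two constants are generic.* The $v_k$ are bounded by a constant $\bar v$, by Lemma 4(a). Hence C8 makes every $b<2c/\sqrt{\bar v}$ admissible, with no further assumption.

2. *The constants are equal and the signal is standardized*, so that $\theta_k/\sqrt{v_k}\ge2cn^{-\alpha}$. This is how C8 is applied in the proofs of Theorems 2 and 3 of [15]. Then $b=c$ is admissible with $\delta=1/2$. If this condition replaces C8, the lower bound $v_k\ge L>0$ used in the proof of their Lemma 3 restores C8 with constant $c\sqrt L$.

3. *The constants are equal and C8 is taken literally.* Then $b=c$ is admissible if $\sup_{n,k}v_k<4$. It is also admissible for large $n$ if $\alpha>0$ and the $\theta_k$, $k\in I_0$, are bounded away from zero.

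Some restriction is unavoidable in the third reading, because $T_k/\sqrt{\hat v_k}$ is invariant under rescaling of $Y$ while C8 is not. In fact, (4) is sharp.

**Proposition 1.** *Assume C1, C2 and C6–C8. Suppose that for some fixed $\delta>0$ and indices $k=k_n\in I_0$,*
$$b\,n^{-\alpha}\sqrt{v_k}\ge(1+\delta)\theta_k .$$
*Then $P(I_0\subseteq\hat I_b)\to0$.*

For example, let $d=1$ and $Y=n^{-\alpha/2}X_1+\epsilon$, where $X_1$ is uniform on $[0,1]$ and $\epsilon$ is an independent standard normal variable. All of C1–C8 in [15] hold with $c=1/24$, and $\theta_1=2cn^{-\alpha}$. Since $v_1=\kappa\ge5$, we have $cn^{-\alpha}\sqrt{v_1}\ge(\sqrt5/2)\theta_1$. Therefore $P(I_0\subseteq\hat I_c)\to0$, and the unrestricted literal statement is false for every $\alpha\in[0,1/2)$.

## 5. Discussion

Taking $\gamma=\min\{1/3,\,1/2-\alpha\}$ in (5) bounds the failure probability by $O(d_0ne^{-c_3n^\gamma})$ for some $c_3>0$. The best power of $n$ available in the exponent of (6) is $(1-2\alpha)/3$, which is smaller whenever $\alpha>0$.

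The lower bound in C7 is used only to bound the diameter of the support. The proof therefore applies to any continuously distributed covariates whose supports have uniformly bounded diameter. The false positive bound in Theorem 3 of [15] concerns the null distribution of $T_k$ and is not considered here.

## Appendix

We fix $k\in I_0$ and drop it from the notation. When $\ell$ is given, we write $r=r_\ell$ and $Z_i=g_\ell(Y_i,\dots,Y_{i+r-1})$, so that $nU_\ell=\sum_iZ_i$. From the definitions of $g_1$ and $g_2$,
$$0\le Z_i\le4\max_{i\le j<i+r}Y_j^{2\ell}. \tag{7}$$
The sorting permutation is $\mathcal F$-measurable. Hence, given $\mathcal F$, the $Y_j$ are independent with means $m(X_{(j)})$ and variances $\sigma^2(X_{(j)})$, as observed in [1].

### A.1. An auxiliary lemma

We use Bernstein's inequality in the following form [11, Section 2.8]. If $V_1,\dots,V_n$ are i.i.d. with $Ee^{s_0|V_1|}\le K_0$, then their average $\bar V$ satisfies
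$$P(|\bar V-EV_1|>t)\le2e^{-c_0nt^2},\qquad 0<t\le1, \tag{8}$$
where $c_0>0$ depends only on $s_0>0$ and $K_0$.

**Lemma 4.** *Under C1, C2, C6 and C7:*

*(a) the support of $X$ has length at most $K$, and $|m|,\sigma\le C$ on it;*

*(b) $Ee^{sY^2/4}\le K$, and hence $P(\max_jY_j^2>M)\le nKe^{-sM/4}$;*

*(c) inequality (8) holds, with $c_0=c'$, for the sample averages of $Y$, $Y^2$, $\sigma^2(X)$ and $\sigma^4(X)$.*

*Proof.* The density integrates to one, so C7 bounds the length. By C6, each of $m$ and $\sigma$ varies by at most $K^2$. By C1 and C2, each has second moment at most $K/s$. This proves (a). For (b), use $Y^2\le2m^2(X)+2\sigma^2(X)\epsilon^2$ and the Cauchy–Schwarz inequality, then Markov's inequality and a union bound over the unsorted sample. Part (c) follows from (a) and (b), since sorting does not change a sample average. ∎

### A.2. Proofs of the main results

**Proof of Lemma 1**

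Put $a=Y_{\cdot\cdot}$. The numbers $Y_j$, $Y_{i\cdot}$ and $a$ are at most $\sqrt M$ in absolute value, so every square in (2) is at most $4M$. Discard the $p-1$ windows with fewer than $p$ elements and replace $n-1$ by $n$. This gives
$$nT={\sum_i}'\big[p(Y_{i\cdot}-a)^2-s_i^2\big]+O(M),$$
where $\sum'$ runs over the complete windows and $s_i^2$ is the sample variance in $W_i$. Note that $\sum_i's_i^2=nU_1$. The ANOVA identity
$$\sum_{j\in W_i}(Y_j-a)^2=p(Y_{i\cdot}-a)^2+(p-1)s_i^2$$
then yields
$$nT={\sum_i}'\sum_{j\in W_i}(Y_j-a)^2-pnU_1+O(M).$$
Every index $j$ lies in at most $p$ windows, and all but $2(p-1)$ indices lie in exactly $p$ complete windows. Hence $a-\bar Y=O(\sqrt M/n)$, and the double sum equals
$$p\sum_{j=1}^n(Y_j-a)^2+O(M)=pnS^2+pn(a-\bar Y)^2+O(M)=pnS^2+O(M).$$
Dividing by $np$ completes the proof. ∎

**Proof of Lemma 2**

The polynomial $g_\ell$ has degree at most two in each variable. By conditional independence, $E(Z_i|\mathcal F)$ is therefore a fixed polynomial in the numbers $m(X_{(j)})$ and $\sigma(X_{(j)})$, $i\le j<i+r$. By C6 and Lemma 4(a), it is a $C$-Lipschitz function of $(X_{(i)},\dots,X_{(i+r-1)})$.

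At a point $(x,\dots,x)$ this function equals $\sigma^{2\ell}(x)$. Indeed, for i.i.d. variables both the sample variance and half a squared difference are unbiased for the variance, and $g_2$ is a product of two independent terms of the second kind. Thus
$$|E(Z_i|\mathcal F)-\sigma^{2\ell}(X_{(i)})|\le C\,(X_{(i+r-1)}-X_{(i)}).$$
Sum over $i\le n-r+1$. Each gap between consecutive order statistics is counted at most $r-1$ times, so the total is at most $C(r-1)K$. The $r-1$ remaining terms $\sigma^{2\ell}(X_{(j)})$ are bounded by Lemma 4(a). ∎

**Proof of Lemma 3**

Let $B=4M^\ell$, $Z_i'=\min(Z_i,B)$, $u=t/(rB)$ and $\mu=E(U_\ell|\mathcal F)$. We have $0\le ruZ_i'\le t$, and $e^x\le1+(1+t)x$ for $0\le x\le t\le1$. Since $Z_i'\le Z_i$, it follows that
$$E(e^{ruZ_i'}|\mathcal F)\le\exp\{(1+t)\,ru\,E(Z_i|\mathcal F)\}.$$
Terms whose indices are congruent modulo $r$ involve disjoint sets of responses, so they are conditionally independent. Hölder's inequality over the $r$ residue classes gives
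$$E\big(e^{u\sum_iZ_i'}\big|\mathcal F\big)\le\prod_i\big[E(e^{ruZ_i'}|\mathcal F)\big]^{1/r}\le e^{(1+t)un\mu}.$$
By Markov's inequality, applied conditionally on $\mathcal F$,
$$P\Big(\frac1n\sum_iZ_i'>(1+t)\mu+t\Big)\le e^{-unt}=e^{-nt^2/(4rM^\ell)}.$$
By Lemmas 2 and 4(c), $\mu\le E\sigma^{2\ell}(X)+t+C/n$ except with probability at most $2e^{-c'nt^2}$. Outside these two exceptional events,
$$\frac1n\sum_iZ_i'\le(1+t)\big(E\sigma^{2\ell}(X)+t+C/n\big)+t\le E\sigma^{2\ell}(X)+Ct .$$
By (7), the left side equals $U_\ell$ when $\max_jY_j^2\le M$. ∎

**Proof of Theorem 1**

Let $M=n^\gamma$ and $t=\eta n^{-\alpha}$, where the constant $\eta\in(0,1]$ is chosen below. Since $\gamma+\alpha<1$, we may assume $M/n\le t$. The finitely many remaining values of $n$ are covered by enlarging $C_1$.

Apply Lemma 4(b), Lemma 4(c) for $Y$ and $Y^2$, and Lemma 3 twice, with deviation $t$ for $U_1$ and deviation $\eta$ for $U_2$. The inequalities
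$$\max_jY_j^2\le M,\qquad S^2\ge\operatorname{Var}(Y)-Ct,\qquad U_1\le E\sigma^2(X)+Ct,\qquad U_2\le E\sigma^4(X)+C\eta$$
then hold together, except with probability at most
$$nKe^{-sn^\gamma/4}+7e^{-c'\eta^2n^{1-2\alpha-\gamma}}+3e^{-c'\eta^2n^{1-2\gamma}}. \tag{9}$$
When they hold, Lemma 1, identity (1) and $\hat v=\kappa nU_2/(n-3)$ give
$$T/p\ge\theta-C_0\eta n^{-\alpha},\qquad \hat v\le v+C_0\eta,$$
where $C_0$ depends only on $p,s,K$. By (4) and C8, $\theta-bn^{-\alpha}\sqrt v\ge\delta\theta\ge2c\delta n^{-\alpha}$. Therefore
$$T/p-bn^{-\alpha}\sqrt{\hat v}\ \ge\ \big(2c\delta-C_0\eta-b\sqrt{C_0\eta}\big)n^{-\alpha}.$$
Choose $\eta$ so small that the right side is positive. Then (9) bounds $P(k\notin\hat I_b)$, and summing over $k\in I_0$ gives (5). Both $1-2\alpha-\gamma$ and $1-2\gamma$ are at least $1-2(\gamma+\alpha)$, so (6) follows. ∎

**Proof of Proposition 1**

Given $\mathcal F$, the terms $Z_i$ and $Z_j$ are independent when $|i-j|\ge r$. By (7) and Lemma 4(b),
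$$E\operatorname{Var}(U_\ell|\mathcal F)\le\frac{2r}{n^2}E\sum_iZ_i^2\le\frac C{n^2}E\sum_{j=1}^nY_j^{4\ell}\le\frac Cn .$$
Chebyshev's inequality and Lemmas 2 and 4(c) now give
$$U_\ell=E\sigma^{2\ell}(X)+O_p(n^{-1/2}),\qquad S^2=\operatorname{Var}(Y)+O_p(n^{-1/2}).$$
Hence $\sqrt{\hat v}=\sqrt v+o_p(1)$. Lemmas 1 and 4(b) with $M=\sqrt n$ give $T/p=\theta+O_p(n^{-1/2})$. Since $\alpha<1/2$, the hypothesis and C8 imply
$$n^\alpha T/p-b\sqrt{\hat v}=n^\alpha\theta-b\sqrt v+o_p(1)\le-2c\delta+o_p(1).$$
Thus $P(k_n\in\hat I_b)\to0$. ∎
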